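\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cc}{\mathfrak c}
\newcommand{\one}{\mathbf 1}
\begin{document}
\title[The maximal assumption of PCO for trigonometric kernels]{The Maximal Assumption of PCO for Trigonometric Kernels: Exact Smoothness in Even Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Projection estimators ; Kernel selection ; Multiple Fourier series ; Modulus of continuity.}

\begin{abstract}
The oracle inequality of Halconruy and Marie (2020) for the PCO method rests on a maximal assumption, which they check for anisotropic trigonometric kernels when the target is $C^2$. For a bounded design density and an even dimension $d$, we prove that this assumption holds for all targets with modulus of continuity $O(\omega)$ if and only if $\omega(\delta)=O(\log(1/\delta)^{-d/2})$. The rectangular Fourier sums of all these targets converge almost everywhere if and only if $\omega(\delta)=o(\log(1/\delta)^{-d/2})$. For $d=2$, this removes the triple logarithm from Oskolkov's criterion. For odd $d\geqslant3$, an example shows that both statements fail with the exponent $\lfloor d/2\rfloor$, by at least a triple logarithm.
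\end{abstract}
\maketitle
\tableofcontents
\noindent
\textbf{MSC2020:} 62G05 ; 62G08 ; 42B05 ; 42B25.

\section{Introduction}\label{section_introduction}
Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be an i.i.d. sample in $\mathbb R^d\times\mathbb R$, where $X_1$ has a density $f$, and let $\ell$ be a Borel function such that $\ell(Y_1)$ is integrable. The target is $s:=\mathbb E(\ell(Y_1)|X_1=\cdot)f$. It equals $f$ when $\ell=1$, and $bf$ when $\ell=\mathrm{Id}_{\mathbb R}$ and $b$ is the regression function. Denote by $\chi_1,\chi_2,\chi_3,\dots$ the trigonometric basis $1,\sqrt2\cos(2\pi\cdot),\sqrt2\sin(2\pi\cdot),\dots$ of $\mathbb L^2([0,1])$, extended by zero. For $m\in(\mathbb N^*)^d$, the anisotropic projection estimator of $s$ is
\[
\widehat s_m(x):=\frac1n\sum_{i=1}^nK_m(X_i,x)\ell(Y_i)
\quad\textrm{with}\quad
K_m(y,x):=\prod_{q=1}^d\sum_{j=1}^{m_q}\chi_j(y_q)\chi_j(x_q).
\]
Its expectation is $P_ms$, where $P_m$ is the orthogonal projection with kernel $K_m$. This is a rectangular partial sum of the Fourier series of $s$ on $[0,1]^d$.

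In the framework of Lerasle et al. \cite{LMRB}, Halconruy and Marie \cite{HM} select $m\in\{1,\dots,m_{\max}\}^d$ by the PCO (Penalized Comparison to Overfitting) method of Lacour, Massart and Rivoirard \cite{LMR}. Their oracle inequality \cite[Theorem 3.2]{HM} assumes that
\[
\mathbb E\Big(\max_{m,m'}\langle K_m(X_1,\cdot),P_{m'}s\rangle_2^2\Big)
\]
is bounded in $n$ (see \cite[Assumption 3.1]{HM}). Since $P_mP_{m'}=P_{m\wedge m'}$, when $m_{\max}\to\infty$ this assumption is equivalent to
\begin{equation}\label{M}
\int_{[0,1]^d}\sup_{m\in(\mathbb N^*)^d}|P_ms(x)|^2f(x)dx<\infty.
\end{equation}
It is checked in \cite[Proposition 3.6]{HM} for $s\in C^2(\mathbb R^d)$. The present paper asks how much of this smoothness is needed. We take $f$ bounded, as is already required in the proof of \cite[Proposition 2.3]{HM}. For $d=1$, Condition (\ref{M}) then holds for every square integrable $s$ by the Carleson--Hunt theorem \cite{CARLESON,HUNT}. For $d\geqslant2$, writing $\omega_s$ for the modulus of continuity of $s$ on $[0,1]^d$, we obtain the following.
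\begin{itemize}
\item If $d$ is even, then $\omega_s(\delta)=O(\log(1/\delta)^{-d/2})$ implies (\ref{M}), and $\omega_s(\delta)=o(\log(1/\delta)^{-d/2})$ implies that the bias $P_ms-s$ tends to zero almost everywhere as $\min_qm_q\to\infty$. Neither condition on the modulus can be weakened.
\item If $d\geqslant3$ is odd, then there is a function $s$ with
\[
\omega_s(\delta)=O\left(\frac1{\log(1/\delta)^{\lfloor d/2\rfloor}(\log\log\log(1/\delta))^\beta}\right)
\]
for which (\ref{M}) fails when $0\leqslant\beta<1$, and for which $P_ms$ diverges on a set of positive measure when $\beta=1$. We do not prove a matching sufficient condition in odd dimension.
\end{itemize}

These questions go back to Fefferman \cite{FEFFERMAN}, who found a continuous function of two variables with divergent rectangular sums. Bakhbukh and Nikishin \cite{BN} obtained divergence with $\omega_s(\delta)=O(1/\log(1/\delta))$, and Bakhvalov \cite{BAKHVALOV} with $\omega_s(\delta)=O(\log(1/\delta)^{-d/2})$ in every even dimension. In the other direction, Oskolkov \cite{OSKOLKOV} proved almost everywhere convergence for $d=2$ when
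\begin{equation}\label{Oskolkov}
\omega_s(\delta)=o\left(\frac1{\log(1/\delta)\log\log\log(1/\delta)}\right).
\end{equation}
See Goginava \cite{G2} for this statement and for a recent extension to sectional BMO, which also involves an iterated logarithm. In general dimension, Zhizhiashvili's theorem asks for a power of the logarithm larger than $d/2$, and Goginava \cite{G1} reaches the power $d/2$ under a Dini-type condition. These last two results use integral moduli. To our knowledge, the gap between the sufficient conditions and the counterexamples had not been closed for uniform moduli, even for $d=2$. We close it in every even dimension. We also show that (\ref{Oskolkov}), which can be relaxed for $d=2$, does not survive the replacement of $o$ by $O$ for $d=3$.

The main new tool is a bound of uniform type. For even $d$, the rectangular sums of order at most $N$ of a function bounded by $1$ stay below a \emph{fixed} multiple of $\log(N)^{d/2}$, outside a set whose measure tends to zero as $N\to\infty$.

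Section \ref{section_upper} states this bound and its consequences. Section \ref{section_lower} presents the counterexamples. The proofs are in Appendices \ref{appendix_lower} and \ref{appendix_upper}.

\section{Maximal inequality and bias bound}\label{section_upper}
From now on, $\nu:=\lfloor d/2\rfloor$ and $e(u):=\exp(2\pi\mathbf iu)$. The letter $\cc$ denotes a positive constant that depends only on $d$ and may change from line to line. Numbered constants also depend only on $d$. Unless stated otherwise, norms are taken on $[0,1]^d$. For $N\in\mathbb N^*$, set
\[
M_NF:=\max_{m\in\{1,\dots,N\}^d}|P_mF|.
\]
For $s$ continuous on $[0,1]^d$, not necessarily periodic, and for a nonnegative function $\omega$, set
\[
\omega_s(\delta):=\sup_{\substack{x,y\in[0,1]^d\\|x-y|_\infty\leqslant\delta}}|s(x)-s(y)|
\quad\textrm{and}\quad
\gamma(\omega):=\limsup_{\delta\to0}\omega(\delta)\log(1/\delta)^\nu.
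\]
The notation $m\to\infty$ means $\min_qm_q\to\infty$.

The next proposition is the classical Kolmogorov--Seliverstov--Plessner bound in several variables (see Kaczmarz \cite{KACZMARZ}, and \cite{BBG} for its history).

\begin{proposition}\label{classical}
For every $d\geqslant1$, $N\geqslant2$ and $F\in\mathbb L^2([0,1]^d)$,
\[
\|M_NF\|_2\leqslant\cc\log(N)^{d/2}\|F\|_2.
\]
\end{proposition}

For a bounded function in even dimension, the same order holds pointwise, up to an error of smaller order.

\begin{theorem}\label{maximal}
Assume that $d$ is even. There is a constant $\cc_{\ref{maximal}}>0$ such that, for every $N\geqslant2$ and every measurable $F$ with $\|F\|_\infty\leqslant1$,
\[
\big\|\big(M_NF-\cc_{\ref{maximal}}\log(N)^{d/2}\big)_+\big\|_2
\leqslant\cc_{\ref{maximal}}\log(N)^{(d-1)/2}.
\]
\end{theorem}

The sufficient conditions announced in the introduction follow.

\begin{theorem}\label{bias}
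Assume that $d$ is even, that $s$ is continuous on $[0,1]^d$ and that $\gamma(\omega_s)<\infty$. Then $\sup_m|P_ms|\in\mathbb L^2([0,1]^d)$, so that (\ref{M}) holds whenever $f$ is bounded. Moreover, for almost every $x\in[0,1]^d$,
\begin{equation}\label{limsup}
\limsup_{m\to\infty}|P_ms(x)-s(x)|\leqslant\cc_{\ref{bias}}\gamma(\omega_s).
\end{equation}
\end{theorem}

\begin{remark}
The proof of Theorem \ref{bias} controls a supremum over the orders $N=2^{2^l}$, $l\in\mathbb N$, and at the critical modulus all these orders contribute comparably. Adding up bounds in a fixed space $\mathbb L^p$, $p<\infty$, such as Proposition \ref{classical}, would require a summability condition in $l$. Theorem \ref{maximal} avoids this because its leading term is a constant function.
\end{remark}

\begin{remark}
Suppose that $d$ is even, that $\gamma(\omega_s)=0$ and that $\mathbb E(\ell(Y_1)^2|X_1=\cdot)f$ is bounded. The variance of $\widehat s_m(x)$ is then $O(m_1\cdots m_d/n)$. So, for $x\in[0,1]^d$ outside a single null set, $\widehat s_{m(n)}(x)$ converges to $s(x)$ in quadratic mean along every deterministic sequence $m(n)\to\infty$ with $m_1(n)\cdots m_d(n)=o(n)$.
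\end{remark}

\section{Counterexamples}\label{section_lower}
Any continuous $s:[0,1]^d\to\mathbb R$ is the target, for $\ell=\mathrm{Id}_{\mathbb R}$, of the model
\begin{equation}\label{model}
Y_i=s(X_i)+\varepsilon_i,
\end{equation}
where $X_i$ is uniform on $[0,1]^d$ and $\varepsilon_i$ is an independent standard Gaussian variable. It is therefore enough to construct functions. A \emph{modulus} is a continuous, nondecreasing and subadditive function $\omega:[0,1]\to\mathbb R_+$ that vanishes exactly at $0$.

The first example shows that (\ref{limsup}) is sharp up to the constant. It adapts the known constructions \cite{FEFFERMAN,BN,BAKHVALOV} to an arbitrary modulus.

\begin{proposition}\label{even_example}
Assume that $d$ is even, and let $\omega$ be a modulus with $\gamma(\omega)\in(0,\infty]$. There is a real continuous periodic function $s$ such that $\omega_s\leqslant\omega$ near $0$ and
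\[
\limsup_{m\to\infty}|P_ms-s|\geqslant\gamma(\omega)/\cc_{\ref{even_example}}
\]
on a subset of $[0,1]^d$ of positive measure.
\end{proposition}

Theorem \ref{bias} and Proposition \ref{even_example} together give an exact characterization.

\begin{corollary}\label{characterization}
Assume that $d$ is even. Let $\omega$ be a modulus, and let $\mathcal H^\omega$ be the class of real continuous functions $s$ on $[0,1]^d$ with $\omega_s(\delta)=O(\omega(\delta))$ as $\delta\to0$.
\begin{enumerate}
\item Condition (\ref{M}) holds in every model with $f$ bounded and $s\in\mathcal H^\omega$ if and only if $\omega(\delta)=O(\log(1/\delta)^{-d/2})$.
\item $P_ms\to s$ almost everywhere for every $s\in\mathcal H^\omega$ if and only if $\omega(\delta)=o(\log(1/\delta)^{-d/2})$.
\end{enumerate}
\end{corollary}

Fefferman's construction uses the variables in pairs, which suggests the same characterization in odd dimension with the exponent $\nu$. The next theorem shows that this is false: the unpaired variable produces a triple logarithm.

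\begin{theorem}\label{odd_example}
Assume that $d\geqslant3$ is odd, and let $\beta\in[0,1]$. There is a real continuous periodic function $s$ with
\[
\omega_s(\delta)=O\big(\log(1/\delta)^{-\nu}(\log\log\log(1/\delta))^{-\beta}\big)
\]
such that $P_ms$ has no finite limit as $m\to\infty$ on a set of positive measure. If $\beta<1$, one can moreover have $\sup_m|P_ms|=\infty$ on this set, and then (\ref{M}) fails in Model (\ref{model}).
\end{theorem}

\begin{remark}
These counterexamples concern Condition (\ref{M}) and the pointwise bias. They limit the possible extensions of \cite[Proposition 3.6]{HM}. They do not say that the oracle inequality for the integrated risk fails, since (\ref{M}) is only used in \cite{HM} as a sufficient condition.
\end{remark}

\appendix
\section{Details on the counterexamples: proofs of Proposition \ref{even_example} and Theorem \ref{odd_example}}\label{appendix_lower}
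For $r\in\mathbb N^d$, write $S_r:=P_{(2r_1+1,\dots,2r_d+1)}$. This operator keeps the frequencies in $\prod_q[-r_q,r_q]$. Both proofs use the following variant of the example in \cite{FEFFERMAN}.

\begin{lemma}\label{Fefferman}
Let $\nu\geqslant1$ and $E:=[1/8,3/8]^{2\nu}$. For every large enough integer $N$, there is a complex trigonometric polynomial $\Theta_N$ of $2\nu$ variables, of degree at most $2N$ in each variable, with $|\Theta_N|\leqslant\cc$ and $|\nabla\Theta_N|\leqslant\cc N$, that has the following property. For every $x\in E$, there is $r\in\mathbb N^{2\nu}$ with $N/16\leqslant r_q\leqslant N$ for all $q$ and
\[
|S_r\Theta_N(x)|\geqslant\log(N)^\nu/\cc.
\]
\end{lemma}

\subsection{Proof of Lemma \ref{Fefferman}}
By taking tensor powers, it suffices to treat $\nu=1$. Let $F(x,y):=e(\lfloor Ny\rfloor x)$ on $[0,1)^2$, and let $\Theta_N$ be its de la Vall\'ee Poussin mean of order $N$ in both variables. Then $\Theta_N$ has degree at most $2N$, $|\Theta_N|\leqslant9$, and $F$ and $\Theta_N$ have the same partial sums $S_r$ for $r_1,r_2\leqslant N$. Bernstein's inequality bounds the gradient.

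For $(x,y)\in E$, take $r:=(\lfloor Ny\rfloor,\lfloor Nx\rfloor)$. Summing first in the variable $x$,
\[
S_rF(x,y)=\int_0^{(r_1+1)/N}e(\lfloor Nz\rfloor x)D_{r_2}(y-z)dz,
\]
where the Dirichlet kernel satisfies $D_{r_2}(t)=\sin(2\pi Nxt)/(\pi t)+O(1)$ for $|t|\leqslant1/2$. The range $z>y-1/N$ contributes $O(1)$. With $z=y-u/N$, and with $\{\cdot\}$ denoting the fractional part,
\[
S_rF(x,y)=\frac{e(Nxy)}{2\pi\mathbf i}\int_1^{Ny}\varphi(u)(1-e(-2xu))\frac{du}u+O(1),
\quad\varphi(u):=e(-\{Ny-u\}x).
\]
The function $\varphi$ is $1$-periodic, and its mean $\overline\varphi$ has modulus $\sin(\pi x)/(\pi x)\geqslant2/\pi$. So $\varphi-\overline\varphi$ has a uniformly bounded primitive. The same holds for $\varphi(u)e(-2xu)$, because its integrals over consecutive unit intervals form a geometric progression of ratio $e(-2x)$, with $2x\in[1/4,3/4]$. Integrating by parts, the last integral equals $\overline\varphi\log(N)+O(1)$, uniformly on $E$. \qed

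\subsection{Proof of Proposition \ref{even_example}}
Since $\omega$ is nondecreasing, $\omega(1/N)\log(N)^\nu\to\gamma(\omega)$ along a sequence of integers. Along this sequence, $\omega(1/N)\to0$ and $N\omega(1/N)\to\infty$. We may thus extract large integers $N_l$ such that, with $a_l:=\omega(1/N_l)$,
\[
N_{l+1}\geqslant32N_l,\qquad N_{l+1}a_{l+1}\geqslant2N_la_l,\qquad a_{l+1}\leqslant\frac{a_l}{2\log(N_l)^d}.
\]
Set $g:=\sum_la_l\Theta_{N_l}$. If $1/N_{l+1}<\delta\leqslant1/N_l$, then $N_l\delta a_l\leqslant2\omega(\delta)$ by subadditivity, so
\[
\omega_g(\delta)\leqslant\cc\Big(\delta\sum_{i\leqslant l}N_ia_i+\sum_{i>l}a_i\Big)
\leqslant\cc(N_l\delta a_l+a_{l+1})\leqslant\cc\,\omega(\delta).
\]
Let $x\in E$, and let $r$ be given by Lemma \ref{Fefferman} for $N=N_l$. The operator $S_r$ leaves $\Theta_{N_i}$ unchanged for $i<l$, and its norm on $\mathbb L^\infty$ is at most $\cc\log(N_l)^d$. Hence
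\[
|S_rg(x)-g(x)|\geqslant a_l\log(N_l)^\nu/\cc-\cc a_l.
\]
It follows that $\limsup_{m\to\infty}|P_mg-g|\geqslant\gamma(\omega)/\cc$ on $E$. Either $\mathrm{Re}(g)$ or $\mathrm{Im}(g)$ satisfies half of this bound on a set of positive measure. Dividing it by a constant gives $s$. \qed

\subsection{Proof of Theorem \ref{odd_example}}
In the last variable we use Fej\'er-type polynomials whose peaks travel around the circle. Peaks of height $\log(l)$ and width $1/l$ are a classical source of iterated logarithms (compare \cite{OSKOLKOV}). Set
\[
t_l:=\sum_{j=1}^l\frac1{6j}
\quad\textrm{and}\quad
h_l(t):=e(2l^2t)\sum_{j=1}^l\frac{\sin(2\pi j(t-t_l))}j.
\]
The $h_l$ are uniformly bounded (see \cite[Chapter II]{ZYGMUND}), and their spectra lie in the disjoint intervals $[2l^2-l,2l^2+l]$. If $\mathrm{dist}(t-t_l,\mathbb Z)\leqslant1/(6l)$, then
\begin{equation}\label{peak}
|S_{2l^2}h_l(t)|=\frac12\Big|\sum_{j=1}^l\frac{e(-j(t-t_l))}j\Big|\geqslant\frac{\log(l)}4.
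\end{equation}
The intervals $[t_{l-1},t_l]$ have length $1/(6l)$ and cover a half-line. So every $t$ satisfies (\ref{peak}) for infinitely many $l$.

With $N_l:=2^{2^l}$, $a_l:=2^{-l\nu}\log(l)^{-\beta}$ and $l_0$ large, define
\[
g(x',t):=\sum_{l\geqslant l_0}a_l\Theta_{N_l}(x')h_l(t)
\textrm{ ; }(x',t)\in[0,1]^{2\nu}\times[0,1].
\]
Each product $\Theta_{N_l}h_l$ is bounded by $\cc$ and is $\cc N_l$-Lipschitz. Since $\nu\geqslant1$, for $N_{l+1}^{-2}<\delta\leqslant N_l^{-2}$,
\[
\omega_g(\delta)\leqslant\cc\Big(\delta\sum_{i\leqslant l}N_i+\sum_{i>l}a_i\Big)\leqslant\cc(\delta^{1/2}+a_l).
\]
Here $2^l$ is comparable to $\log(1/\delta)$, and $\log(l)$ to $\log\log\log(1/\delta)$. So $g$ has the required modulus of continuity.

Let $(x',t)\in E\times[0,1]$, let $l\geqslant l_0$ satisfy (\ref{peak}), and let $r$ be given by Lemma \ref{Fefferman} for $x'$ and $N_l$. Because the spectra of the $h_i$ are disjoint,
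\[
|S_{(r,2l^2)}g(x',t)-S_{(r,2l^2-l-1)}g(x',t)|
=a_l|S_r\Theta_{N_l}(x')|\,|S_{2l^2}h_l(t)|
\geqslant\frac{\log(l)^{1-\beta}}\cc.
\]
All the indices tend to infinity with $l$. Thus, at every point of $E\times[0,1]$, the oscillation of $P_mg$ as $m\to\infty$ is positive, and it is infinite if $\beta<1$. The same is true of $\mathrm{Re}(g)$ or of $\mathrm{Im}(g)$ on a set of positive measure. \qed

\section{Proofs of the upper bounds}\label{appendix_upper}
We split the Dirichlet kernel into dyadic scales $k\in\mathbb Z^d$. At a typical point, the scales that matter are concentrated near products of $d/2$ planar staircases, which depend on the point and on the order of the sum. We then show that, along all these products simultaneously, only a small proportion of the contributions can be large.

Several ingredients adapt known ideas. Lemma \ref{L2} is the Kolmogorov--Seliverstov argument. Listing the large local Fourier coefficients and then using high moments of the Hilbert transform, as in Lemma \ref{structure}, goes back to Carleson \cite{CARLESON}. The count in Lemma \ref{corners} is akin to the bounds on the complexity of unions of cubes in \cite{BSTY}. The first-moment count in Lemma \ref{chains} is the one used for increasing subsequences (see Hammersley \cite{HAMMERSLEY}).

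\subsection{Preliminary results}
In this subsection and the next one, $F:\mathbb R^d\to\mathbb C$ is measurable and $|F|\leqslant1$. Vectors are compared coordinatewise, and $0\in\mathbb N$.

A \emph{cell} of generation $k\in\mathbb Z^d$ is a product of dyadic intervals of lengths $2^{-k_1},\dots,2^{-k_d}$. The one containing $x$ is $I_k(x)$. We write $\mathbb P_I$ and $\mathbb E_I$ for the uniform distribution on a cell $I$ and its expectation, and we drop the index when $I=[0,1)^d$.

A \emph{box} is a nonempty set of scales $B=\prod_j\{a_j,\dots,b_j-1\}\subset\mathbb Z^d$. Its \emph{base} is $a$, its \emph{sides} are the numbers $b_j-a_j$, and $|B|$ is its cardinality. For integers $a<b$, a finite set $S\subset\mathbb Z^d$ and $\xi\in\mathbb R^d$, set
\[
\psi_{a,b}(t):=\frac1t\one_{2^{-b}<|t|\leqslant2^{-a}},
\qquad
T_S^\xi F(x):=\sum_{k\in S}\int_{\mathbb R^d}F(x-t)e(\xi\cdot t)\prod_{j=1}^d\psi_{k_j,k_j+1}(t_j)dt.
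\]
For a box $B$, set
\begin{equation}\label{G}
G_BF(x):=\sup_{\xi\in\mathbb R^d}|T_B^\xi F(x)|
=\sup_{\xi\in\mathbb R^d}\Big|\int_{\mathbb R^d}F(y)e(-\xi\cdot y)\prod_{j=1}^d\psi_{a_j,b_j}(x_j-y_j)dy\Big|.
\end{equation}
The function $\psi_{a,b}$ has $\mathbb L^1$-norm at most $2(b-a)$ and total variation at most $2^{b+2}$. In particular, $G_BF\leqslant2^d|B|$. On a cell $I$ of generation $a$, the functions $T_B^\xi F$ involve only the values of $F$ on the concentric triple $3I$. A dyadic dilation and translation in each variable reduce any such pair $(B,I)$ to the case
\begin{equation}\label{normal}
I=[0,1)^d,\qquad B=\prod_{j=1}^d\{0,\dots,J_j-1\},\qquad J:=\max_jJ_j.
\end{equation}

\begin{lemma}\label{L2}
For every $d\geqslant1$, every box $B$ with base $a$ and every cell $I$ of generation $a$,
\[
\mathbb E_I((G_BF)^2)\leqslant\cc|B|.
\]
\end{lemma}

In the three remaining lemmas, $d=2\nu$ and $B$ is as in (\ref{normal}) with $J\geqslant2$. A set $U\subset\mathbb N^2$ is \emph{increasing} if $u\in U$ and $v\geqslant u$ imply $v\in U$. A set $V\subset B$ is \emph{pairwise} if
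\[
V=\{k\in B:(k_i,k_j)\in V_{ij}\textrm{ for all }i\neq j\},
\]
where the $V_{ij}\subset\mathbb N^2$ are increasing and $V_{ji}$ is the transpose of $V_{ij}$.

\begin{lemma}\label{structure}
There is a set $\Omega\subset[0,1)^d$ with $\mathbb P(\Omega)\geqslant1-J^{-2d}/2$ such that, for every $x\in\Omega$ and $\xi\in\mathbb R^d$, some pairwise set $V\subset B$ satisfies:
\begin{enumerate}
\item $|T_{\{k\}}^\xi F(x)|\leqslant J^{-d}$ for every $k\in B\setminus V$.
\item $|T_Q^\xi F(x)|\leqslant\cc\log(J)^d$ for every box $Q\subset V$.
\end{enumerate}
\end{lemma}

\noindent
\textbf{Notation.} Let $R$ be an integer with $2\leqslant R\leqslant\min_jJ_j/2$, and set $g_j(u):=\lfloor uJ_j/R\rfloor$. A \emph{grid box} is a box $Q$ with $a_j=g_j(u_j)$ and $b_j=g_j(v_j)$ for integers $0\leqslant u_j<v_j\leqslant R$. For such a box,
\[
\mathfrak n(Q):=\prod_{j=1}^d(v_j-u_j)
\quad\textrm{and}\quad
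b_j^+:=g_j(v_j+1).
\]
Its $j$-th side is within a factor $2$ of $(v_j-u_j)J_j/R$. The grid boxes with $\mathfrak n(Q)=1$ are the \emph{blocks}. They are indexed by $v\in\{1,\dots,R\}^d$.

A \emph{staircase} is a path from $(1,R)$ to $(R,1)$ with steps $(1,0)$ and $(0,-1)$. Group its steps into maximal stretches of constant direction. The points entered during one stretch form a \emph{run}, and the starting point is added to the first run.

A \emph{pairing} $\sigma$ is a partition of $\{1,\dots,d\}$ into $\nu$ pairs. Choose a staircase in the plane $(v_i,v_j)$ for each pair $i<j$ of $\sigma$. A product of runs, one from each staircase, is the set of indices of the blocks of a grid box. The collection $\Sigma$ of these grid boxes is a \emph{surface} of pairing $\sigma$. Its members are disjoint, they differ from $B$, and
\begin{equation}\label{area}
\sum_{Q\in\Sigma}\mathfrak n(Q)=(2R-1)^\nu.
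\end{equation}

\begin{lemma}\label{corners}
Let $V\subset B$ be pairwise. To each box $Q\subset B$ one can attach an integer $C(Q)$ such that $\one_{V\cap Q}$ is a linear combination, with coefficients bounded by $2^d$, of the indicators of $C(Q)$ boxes contained in $V$, and such that:
\begin{enumerate}
\item $C(Q)\leqslant\cc|Q|^{1/2}$.
\item For $R$ as above, there are surfaces $\Sigma_\sigma$, one for each pairing $\sigma$, with
\[
\sum_{Q\textrm{ block, }\mu(Q)\neq1}C(Q)\leqslant\cc\Big(R^dJ^{\nu-1}+\frac{J^\nu}R\Big),
\]
where $\mu(Q)$ is the number of pairings $\sigma$ such that $Q$ lies in a member of $\Sigma_\sigma$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{chains}
Let $\eta>0$. For each grid box $Q$, let $\mathcal E_Q\subset[0,1)^d$ be a union of cells of generation $b^+$ such that $\mathbb P_I(\mathcal E_Q)\leqslant\eta$ for every cell $I$ of generation $a$, where $a$ and $b^+$ are those of $Q$. Then, for $x$ outside a set of probability at most $2^d\exp(-\sqrt R)$, every surface $\Sigma$ satisfies
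\[
|\{Q\in\Sigma:x\in\mathcal E_Q\}|\leqslant\cc\big(\eta^{1/(2d^2)}+R^{-1/2}\big)R^\nu.
\]
\end{lemma}

\subsubsection{Proof of Lemma \ref{L2}}
For integers $a<b$ and $\psi:=\psi_{a,b}$, set
\[
\Lambda(t):=\sup_{\zeta\in\mathbb R}\Big|\int_{\mathbb R}\psi(u)\psi(u+t)e(\zeta u)du\Big|.
\]
We claim that $\int\Lambda\leqslant\cc(b-a)$. The function $\Lambda$ vanishes for $|t|>2^{1-a}$, and it is bounded by $\int\psi^2\leqslant2^{b+1}$. For $|t|\geqslant2^{-a-1}$, one of the two factors $\psi$ is at most $2^{a+2}$ in modulus, so $\Lambda(t)\leqslant\cc2^a(b-a)$.

Now let $2^{1-b}<|t|<2^{-a-1}$. For $|u|\leqslant|t|/2$ we have $\psi(u+t)=1/t+O(|u|/t^2)$. The integrals of $e(\zeta u)/u$ over symmetric sets $\{\alpha<|u|\leqslant\alpha'\}$ are uniformly bounded, so this range contributes $O(1/|t|)$. The range $|u+t|\leqslant|t|/2$ is treated in the same way. On the remaining range, the integral of $1/|u(u+t)|$ is $O(1/|t|)$. Hence $\Lambda(t)\leqslant\cc/|t|$, and the claim follows.

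For a measurable choice $x\mapsto\xi(x)$, let $T$ be the operator $h\mapsto T_B^{\xi(\cdot)}h(\cdot)$ on $\mathbb L^2(\mathbb R^d)$. The kernel of $TT^*$ is bounded by $\prod_j\Lambda_j(x_j-y_j)$, where $\Lambda_j$ corresponds to $(a_j,b_j)$. By Young's inequality, $\|T\|^2\leqslant\cc|B|$, whatever the choice. It remains to apply this to $h=F\one_{3I}$. \qed

\subsubsection{Proof of Lemma \ref{structure}}
\textbf{Step 1. Large frequencies.} For a cell $I$ of generation $k$, set
\[
\Xi(I):=\Big\{\xi\in\mathbb R^d:\sup_{y\in I}|T_{\{k\}}^\xi F(y)|>J^{-d}\Big\}.
\]
This set meets at most $\cc J^{d(2d+2)}$ products of dyadic intervals of lengths $2^{k_1},\dots,2^{k_d}$. To see it, rescale to $k=0$ and $I=[0,1)^d$, and put $h(y,\xi):=|T_{\{0\}}^\xi F(y)|$. This function is $\cc$-Lipschitz in $\xi$ because the kernel has bounded support. It is $\cc$-Lipschitz in $y$ by the integral in (\ref{G}), because $\psi_{0,1}$ has bounded variation. By Plancherel's theorem, the integral of $h^2$ over $[-1,2]^d\times\mathbb R^d$ is at most $\cc$. Each unit cube $w$ that meets $\Xi(I)$ gives a ball of radius $J^{-d}/\cc$ in $[-1,2]^d\times3w$ on which $h>J^{-d}/2$. These balls have bounded overlap, and the count follows.

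\smallskip\noindent
\textbf{Step 2. The set $V$.} For $i\neq j$ and $(l,r)\in\mathbb N^2$, let $\mathcal L_{ij}(l,r,x)$ be the list of the dyadic intervals of length $2^l$ that meet the projection on the $i$-th axis of
\[
\bigcup\{\Xi(I_k(x)):k\in B,\ k_i\leqslant l,\ k_j\leqslant r\}.
\]
By Step 1, this list has at most $L:=\cc J^{d(2d+3)}$ members. Given $x$ and $\xi$, let $U_{ij}$ be the set of $(l,r)$ such that $\xi_i$ lies in a member of $\mathcal L_{ij}(l,r,x)$. It is increasing. Let $V_{ij}$ be the intersection of $U_{ij}$ with the transpose of $U_{ji}$, and let $V$ be the corresponding pairwise set. If $k\in B$ and $|T_{\{k\}}^\xi F(x)|>J^{-d}$, then $\xi\in\Xi(I_k(x))$, so $k\in V$. This proves (1).

\smallskip\noindent
\textbf{Step 3. Lists that depend only on the cell.} Fix $k\in B$, a cell $I\subset[0,1)^d$ of generation $k$ and an index $i$. As $x$ varies in $I$, the list $\mathcal L_{ij}(k_i,k_j,x)$ depends neither on $x_i$ nor on $x_j$. For a dyadic interval $w$ of length $2^{k_i}$, set
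\[
E_w:=\bigcap_{j\neq i}\{x\in I:w\in\mathcal L_{ij}(k_i,k_j,x)\},
\qquad
p_w:=\max_{j\neq i}\mathbb P_I(w\in\mathcal L_{ij}(k_i,k_j,\cdot)).
\]
Then $\sum_wp_w\leqslant dL$, and each of the $d$ projections of $E_w$ on a coordinate hyperplane has normalized measure at most $p_w$. The Loomis--Whitney inequality \cite{LW} bounds $\mathbb P_I(E_w)^{d-1}$ by the product of these $d$ measures. So $\mathbb P_I(E_w)\leqslant p_w^{d/(d-1)}$.

Let $\tau:=(4d^2LJ^{3d})^{-(d-1)}$ and $\mathcal W_i(I):=\{w:p_w>\tau\}$. Then
\[
|\mathcal W_i(I)|\leqslant\frac{dL}\tau
\quad\textrm{and}\quad
\sum_{w\notin\mathcal W_i(I)}\mathbb P_I(E_w)\leqslant dL\tau^{1/(d-1)}=\frac1{4dJ^{3d}}.
\]
Remove from $[0,1)^d$ the sets $E_w$ with $w\notin\mathcal W_i(I)$, for all $k$, $I$ and $i$. Their total probability is at most $J^{-2d}/4$. For a remaining $x$, any $\xi$ and any $k\in V$, the frequency $\xi$ lies in a product $w_1\times\dots\times w_d$ with $w_i\in\mathcal W_i(I_k(x))$ for every $i$. Call such products \emph{admissible} for the cell $I_k(x)$. Each cell has at most $J^{\cc}$ admissible products.

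\smallskip\noindent
\textbf{Step 4. Moments.} Let $Q\subset B$ be a box with base $a$, let $I$ be a cell of generation $a$, and let $w$ be admissible for $I$, with lowest vertex $\zeta$. Set $F_\zeta(y):=F(y)e(-\zeta\cdot y)\one_{3I}(y)$. Expanding $e((\xi-\zeta)\cdot t)$ in a power series gives, on $I$,
\[
\sup_{\xi\in w}|T_Q^\xi F|\leqslant
\sum_{\alpha\in\mathbb N^d}\frac{(2\pi)^{|\alpha|}}{\alpha!}
\Big|F_\zeta*\bigotimes_{j=1}^d\big[(2^{a_j}\cdot)^{\alpha_j}\psi_{a_j,b_j}\big]\Big|.
\]
If $\alpha_j\geqslant1$, the $j$-th kernel has $\mathbb L^1$-norm at most $2$. If $\alpha_j=0$, it defines a truncated Hilbert transform, whose norm on $\mathbb L^p(\mathbb R)$ is $O(p)$ for $p\geqslant2$, uniformly in the truncation (M. Riesz's theorem). So the left-hand side has $\mathbb L^p(\mathbb P_I)$-norm at most $\cc p^d$.

Take $p:=2+\log(J)$. By Markov's inequality, the left-hand side exceeds $\exp(K)\cc p^d$ with $\mathbb P_I$-probability at most $J^{-K}$. There are at most $J^{2d}$ boxes $Q$. For $K$ large enough, depending only on $d$, the union of these events over $Q$, $I$ and $w$ has probability at most $J^{-2d}/4$. Remove it too, and call $\Omega$ what is left. If $Q\subset V$, then its base belongs to $V$, and Step 3 gives (2). \qed

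\subsubsection{Proof of Lemma \ref{corners}}
Let $(\mathbf e_i)$ be the canonical basis and $\nabla_ih(k):=h(k)-h(k-\mathbf e_i)$. Set $c_Q:=\nabla_1\cdots\nabla_d\one_{V\cap Q}$. A \emph{corner} of $Q$ is a point $\kappa\in Q$ with $c_Q(\kappa)\neq0$, and $C(Q)$ is the number of corners. By telescoping,
\[
\one_{V\cap Q}=\sum_{\kappa\in Q}c_Q(\kappa)\one_{\{k\in Q:k\geqslant\kappa\}}.
\]
A corner dominates a point of $V$, so it belongs to $V$, and so do all the points of $Q$ above it. This is the required combination.

Let $\kappa$ be a corner and let $i$ be an index. Some $k\in\kappa-\{0,1\}^d$ with $k_i=\kappa_i$ satisfies $\nabla_i\one_{V\cap Q}(k)\neq0$. Necessarily $k\in V\cap Q$ and $k-\mathbf e_i\notin V\cap Q$. So either $\kappa_i=a_i$, where $a$ is the base of $Q$, or
\begin{equation}\label{corner_equation}
\kappa_i=\min\{l:(l,\kappa_j-\epsilon)\in V_{ij}\}
\quad\textrm{for some }j\neq i\textrm{ and }\epsilon\in\{0,1\}.
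\end{equation}
Record one valid alternative for each $i$, together with its $j$ and $\epsilon$. This record is the \emph{type} of the corner, and there are at most $(2d)^d$ types. Draw an arrow $i\to j$ when (\ref{corner_equation}) is recorded. At most one arrow leaves each index, so the cycles of this graph are disjoint. Each has length at least $2$.

Choose one index in each cycle. Starting from any index and following the arrows, one reaches a chosen index or an index with $\kappa_i=a_i$. Hence a corner of $Q$ of a given type is determined by its coordinates at the chosen indices. Choosing the shortest side of $Q$ in each cycle proves (1).

For (2), let $\partial V_{ij}$ be the set of $z\in V_{ij}$ with $z-(1,1)\notin V_{ij}$. No point of this set is strictly smaller than another in both coordinates. The same is then true of the indices $(v_i,v_j)$ of the planar blocks that it meets. So these indices lie on a staircase $\Gamma_{ij}$. Let $\Sigma_\sigma$ be the surface built on the staircases $\Gamma_{ij}$ of the pairs of $\sigma$.

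The types with at most $\nu-1$ cycles contribute at most $\cc J^{\nu-1}$ corners per block, hence $\cc R^dJ^{\nu-1}$ in total. For any other type, since $d=2\nu$, the cycles form a pairing $\sigma$. Let $\kappa$ be a corner of this type of a block $Q$. By (\ref{corner_equation}), $(\kappa_i,\kappa_j)\in\partial V_{ij}$ for each pair of $\sigma$. So $Q$ lies in a member of $\Sigma_\sigma$.

If $\mu(Q)\neq1$, then $Q$ also lies in a member of $\Sigma_{\sigma'}$ for some $\sigma'\neq\sigma$. Take a pair $i<j$ of $\sigma'$ that is not a pair of $\sigma$. The indices $i$ and $j$ are in different cycles, and the equations (\ref{corner_equation}) do not involve $Q$. Thus $\kappa$ is determined by $(\kappa_i,\kappa_j)$ and $\nu-2$ further coordinates. The point $(\kappa_i,\kappa_j)$ lies in one of the $2R-1$ planar blocks of $\Gamma_{ij}$, so it takes at most $8J^2/R$ values. Summing over the types and over $\sigma'$, these corners number at most $\cc J^\nu/R$ over all the blocks. \qed

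\subsubsection{Proof of Lemma \ref{chains}}
A sequence $Q^1,\dots,Q^h$ of grid boxes is a \emph{chain} if, for each $j$, the $h$ intervals $[a_j,b_j^+)$ are disjoint and come in increasing or in decreasing order. Let us show that, for a chain,
\begin{equation}\label{independence}
\mathbb P(\mathcal E_{Q^1}\cap\dots\cap\mathcal E_{Q^h})\leqslant\eta^{h/d}.
\end{equation}
For a grid box $Q$ and $0\leqslant j\leqslant d$, let $Z_j^Q$ be the conditional probability of $\mathcal E_Q$ given the cell of generation $(b_1^+,\dots,b_j^+,a_{j+1},\dots,a_d)$. Then $Z_0^Q\leqslant\eta$ and $Z_d^Q=\one_{\mathcal E_Q}$. With $\rho_j^Q:=Z_j^Q/Z_{j-1}^Q$ and $0/0:=0$,
\[
\one_{\mathcal E_Q}\leqslant\eta^{1/d}\prod_{j=1}^d(\rho_j^Q)^{1/d}.
\]
Let $\mathcal G_r^j$ be generated by the first $r$ binary digits of $x_j$ and by all the other coordinates. The variable $\rho_j^Q$ is $\mathcal G^j_{b_j^+}$-measurable. Since the digits are independent, $\mathbb E(Z_j^Q|\mathcal G^j_{a_j})=Z_{j-1}^Q$, so that $\mathbb E(\rho_j^Q|\mathcal G^j_{a_j})\leqslant1$. Along a chain, successive conditioning gives $\mathbb E(\prod_t\rho_j^{Q^t})\leqslant1$ for each $j$. H\"older's inequality then yields (\ref{independence}).

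A chain of length $h$ is determined by giving, for each $j$, the set of the $u_j$, the set of the $v_j$ and a direction. So there are at most $2^d\binom Rh^{2d}$ such chains. Take
\[
\theta:=9\eta^{1/(2d^2)}+R^{-1/2}\quad\textrm{and}\quad h:=\lceil\theta R\rceil.
\]
By (\ref{independence}), the probability that all the events of some chain of length $h$ occur is at most
\[
2^d\big((3R/h)^{2d}\eta^{1/d}\big)^h\leqslant2^d3^{-2dh}\leqslant2^d\exp(-\sqrt R).
\]

Suppose that no such chain exists at $x$, and let $\Sigma$ be a surface. Number the runs of each staircase in their natural order. This indexes $\Sigma$ by a subset of $\{1,\dots,2R\}^\nu$. Between two runs whose numbers differ by at least $5$, a staircase takes at least two steps in each direction. So the members of $\Sigma$ along a progression of step $(5,\dots,5)$ form a chain, and so does any subsequence of them. Each progression therefore contains at most $h-1\leqslant\theta R$ boxes $Q$ with $x\in\mathcal E_Q$. Finally, $5\nu(2R)^{\nu-1}$ progressions suffice to cover $\Sigma$. \qed

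\subsection{A uniform bound for the truncated operators}
For a box $B$ with longest side $J$ and shortest side $J_*$, set
\[
\Phi(B):=|B|^{1/2}(J/J_*)^{1/4}.
\]
The second factor equals $1$ for a cube. Its role is to let the induction below run over boxes of all shapes.

\begin{proposition}\label{uniform}
Assume that $d$ is even. There is $A\geqslant1$, depending only on $d$, such that for every $F$ with $|F|\leqslant1$, every box $B$ with base $a$ and longest side $J$, and every cell $I$ of generation $a$,
\[
\mathbb P_I(G_BF>A\Phi(B))\leqslant J^{-2d}.
\]
\end{proposition}

\begin{proof}
We argue by induction on $|B|$, in the normalization (\ref{normal}). Three constants $\lambda\geqslant1$, $J_0$ and $A$ are chosen in this order. The constants $\cc$, $\cc_1$ and $\cc_2$ below do not depend on them. If $J\leqslant J_0$, the claim holds as soon as $A\geqslant(2J_0)^d$. So let $J>J_0$.

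\smallskip\noindent
\textbf{Step 1. Reduction to surfaces.} Let $\Omega$ be given by Lemma \ref{structure}. For $x\in\Omega$ and $\xi\in\mathbb R^d$, apply Lemma \ref{corners} to the corresponding set $V$. For every box $Q\subset B$,
\begin{equation}\label{by_corners}
|T_Q^\xi F(x)|\leqslant|Q|J^{-d}+\cc\log(J)^dC(Q).
\end{equation}
In particular, on $\Omega$,
\begin{equation}\label{crude}
G_QF\leqslant\cc_1\log(J)^d|Q|^{1/2}.
\end{equation}
If $J/J_*\geqslant\log(J)^{4d}$, this proves the claim as soon as $A\geqslant\cc_1$. So assume that $J_*>J\log(J)^{-4d}$, and use the grid with
\[
R:=\lfloor J^{1/(2d)}\rfloor.
\]
For $J_0$ large, $2\leqslant R\leqslant J_*/2$. With the surfaces of Lemma \ref{corners},
\[
T_B^\xi F=\sum_\sigma\sum_{Q\in\Sigma_\sigma}T_Q^\xi F+\sum_{Q\textrm{ block}}(1-\mu(Q))T_Q^\xi F.
\]
By (\ref{by_corners}), Lemma \ref{corners}.(2) and $R^{d+1}\leqslant J$, the last sum at $x$ has modulus at most $\cc\log(J)^dJ^\nu/R$. Since $\Phi(B)\geqslant J^\nu\log(J)^{-4d\nu}$, this is at most $\Phi(B)$ for $J_0$ large. Taking the supremum over $\xi$ gives, on $\Omega$,
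\begin{equation}\label{reduction}
G_BF\leqslant\Phi(B)+\cc\max_\Sigma\sum_{Q\in\Sigma}G_QF,
\end{equation}
where the maximum is over all the surfaces.

\smallskip\noindent
\textbf{Step 2. Two families of events.} For a grid box $Q\neq B$ and $\tau\geqslant1$, let $\mathcal E_Q(\tau)$ be the union of the cells of generation $b^+$ in $[0,1)^d$ on which $G_QF>\tau\Phi(Q)$ everywhere. Set $\mathcal E_B(\tau):=\emptyset$. By (\ref{G}) and the bounds on $\psi_{a,b}$, the oscillation of $G_QF$ on a cell of generation $b^+$ is at most
\[
\cc J^{d-1}\sum_{j=1}^d2^{b_j-b_j^+}\leqslant\cc J^{d-1}2^{-J_*/(2R)}\leqslant1
\]
for $J_0$ large. Since $\Phi(Q)\geqslant1$, for $Q\neq B$,
\begin{equation}\label{off_event}
G_QF\leqslant2\tau\Phi(Q)\quad\textrm{on }[0,1)^d\setminus\mathcal E_Q(\tau).
\end{equation}

By Lemma \ref{L2} and Markov's inequality, Lemma \ref{chains} applies to the events $\mathcal E_Q(\lambda)$ with $\eta=\cc\lambda^{-2}$. A grid box $Q\neq B$ has $|Q|<|B|$, and its longest side is at least $J/(2R)$. By the induction hypothesis, Lemma \ref{chains} also applies to the events $\mathcal E_Q(A)$ with $\eta=1/J$, because $(J/(2R))^{-2d}\leqslant1/J$ for $J_0$ large. Set
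\[
\theta_1:=\lambda^{-1/d^2}+R^{-1/2}
\quad\textrm{and}\quad
\theta_2:=J^{-1/(2d^2)}+R^{-1/2}.
\]
We obtain a set $\Omega'\subset\Omega$ such that, for $x\in\Omega'$, every surface has at most $\cc\theta_1R^\nu$ members with $x\in\mathcal E_Q(\lambda)$ and at most $\cc\theta_2R^\nu$ members with $x\in\mathcal E_Q(A)$. For $J_0$ large,
\[
1-\mathbb P(\Omega')\leqslant J^{-2d}/2+2^{d+1}\exp(-\sqrt R)\leqslant J^{-2d}.
\]

\smallskip\noindent
\textbf{Step 3. Contraction.} For a grid box $Q$, we have $|Q|\leqslant\cc\,\mathfrak n(Q)R^{-d}|B|$, and the ratio of its extreme sides is at most $4\mathfrak n(Q)J/J_*$. Hence
\[
\Phi(Q)\leqslant\cc\,\mathfrak n(Q)^{3/4}R^{-\nu}\Phi(B).
\]
By H\"older's inequality and (\ref{area}), every subset $\Sigma'$ of a surface satisfies
\[
\sum_{Q\in\Sigma'}\Phi(Q)\leqslant\cc\big(|\Sigma'|/R^\nu\big)^{1/4}\Phi(B).
\]
Moreover, by (\ref{crude}) and (\ref{off_event}), on $\Omega'$ each member $Q$ of a surface satisfies
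\[
G_QF\leqslant\big(2\lambda+2A\one_{\mathcal E_Q(\lambda)}+\cc_1\log(J)^d\one_{\mathcal E_Q(A)}\big)\Phi(Q).
\]
Inserting these bounds in (\ref{reduction}) gives, on $\Omega'$,
\[
G_BF\leqslant\big(1+\cc_2\lambda+\cc_2\theta_1^{1/4}A+\cc_2\theta_2^{1/4}\log(J)^d\big)\Phi(B).
\]
Choose $\lambda$, and then $J_0$, so that $\cc_2\theta_1^{1/4}\leqslant1/2$ and $\cc_2\theta_2^{1/4}\log(J)^d\leqslant1$ for all $J>J_0$. None of the requirements on $\lambda$ and $J_0$ involves $A$. With
\[
A:=\max\{(2J_0)^d,\cc_1,4+2\cc_2\lambda\},
\]
we get $G_BF\leqslant A\Phi(B)$ on $\Omega'$, which completes the induction.
\end{proof}

\subsection{Proofs of Proposition \ref{classical} and Theorem \ref{maximal}}
Here the functions and the kernels are extended periodically. Let $K_r^1$ be the one-dimensional kernel with $r$ terms. For odd $r$, $K_r^1(x,x-t)=\sin(\pi rt)/\sin(\pi t)$. For even $r$, $|K_r^1-K_{r-1}^1|\leqslant2$. So, uniformly in $r$, $x$ and $|t|\leqslant1/2$,
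\begin{equation}\label{Dirichlet}
K_r^1(x,x-t)=\frac{\sin(\pi rt)}{\pi t}+O(1).
\end{equation}

For a measurable choice $m(x)\in\{1,\dots,N\}^d$, let $TF(x):=P_{m(x)}F(x)$. The kernel of $TT^*$ is $K_{m(x)\wedge m(y)}(x,y)$. By (\ref{Dirichlet}), its modulus is at most $\cc\prod_q\min\{N,1/\mathrm{dist}(x_q-y_q,\mathbb Z)\}$. Young's inequality gives $\|T\|^2\leqslant\cc\log(N)^d$, which is Proposition \ref{classical}.

Now let $d$ be even and $|F|\leqslant1$. Set $J:=\lceil\log_2N\rceil$ and $B:=\{1,\dots,J\}^d$. By (\ref{Dirichlet}), for $r\leqslant N$ and $|t|\leqslant1/2$,
\[
K_r^1(x,x-t)=\frac1\pi\sin(\pi rt)\psi_{1,J+1}(t)+O(\varrho(t))
\quad\textrm{with}\quad
\varrho(t):=1+N\one_{|t|\leqslant1/N}.
\]
Expand the product of the $d$ kernels, and write the sines as exponentials. The term without any error factor is bounded by $G_BF(x)$. In any other term, the main factor occurs for a set $D$ of at most $d-1$ variables. Such a term is bounded, uniformly in $m$, by a constant times the operator (\ref{G}) applied in the variables of $D$, followed by a convolution with $\varrho\one_{[-1/2,1/2]}$ in each other variable. By Lemma \ref{L2} in dimension $|D|$ and Minkowski's inequality, this bound has $\mathbb L^2$-norm at most $\cc J^{|D|/2}$. Therefore,
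\[
M_NF\leqslant G_BF+H\quad\textrm{with}\quad\|H\|_2\leqslant\cc J^{(d-1)/2}.
\]
Apply Proposition \ref{uniform} on the $2^d$ cells of generation $(1,\dots,1)$ that make up $[0,1)^d$. Since $\Phi(B)=J^{d/2}$ and $G_BF\leqslant2^dJ^d$,
\[
\|(G_BF-AJ^{d/2})_+\|_2\leqslant2^dJ^d(J^{-2d})^{1/2}=2^d.
\]
Theorem \ref{maximal} follows. \qed

\subsection{Proof of Theorem \ref{bias}}
By homogeneity, we may assume that $|s|\leqslant1$ on $[0,1]^d$ and that $\omega_s(\delta)\leqslant\log(1/\delta)^{-\nu}$ for $\delta\leqslant1/2$.

\smallskip\noindent
\textbf{Step 1. Decomposition.} Extend $s$ from $[0,1]^d$ to $\mathbb R^d$ by composing it with the nearest-point projection on the cube. This does not increase its modulus of continuity. For $l\in\mathbb N$, set $\delta_l:=2^{-2^l}$ and $N_l:=\delta_l^{-4}$. Let $u_l(x)$ be the average of the extension over $x+[0,\delta_l]^d$. With $u_{-1}:=0$ and $F_l:=u_l-u_{l-1}$,
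\[
\|s-u_l\|_\infty\leqslant\omega_s(\delta_l)
\quad\textrm{and}\quad
\|F_l\|_\infty+\|s-u_{l-1}\|_\infty\leqslant\cc2^{-l\nu}.
\]
Moreover, $F_l$ is $\cc/\delta_l$-Lipschitz. Given $m$, let $L=L(m)$ be the smallest $l\in\mathbb N$ such that $\max_qm_q\leqslant N_l$. Then
\begin{equation}\label{decomposition}
s=\sum_{l<L}F_l+(s-u_{L-1}).
\end{equation}

\smallskip\noindent
\textbf{Step 2. The terms $l<L$.} Write $\Pi_N:=P_{(N,\dots,N)}$. An integration by parts shows that, in each variable, the Fourier coefficient of $F_l$ at a frequency $r\neq0$ is at most $\cc/(\delta_l|r|)$. So $\|F_l-\Pi_NF_l\|_2\leqslant\cc\delta_l^{-1}N^{-1/2}$. Set
\[
\Delta_l(N):=\sup_m|P_m(F_l-\Pi_NF_l)|
\leqslant\sum_{i\geqslant0}M_{2^{i+1}N}(\Pi_{2^{i+1}N}F_l-\Pi_{2^iN}F_l).
\]
By Proposition \ref{classical}, for $N\geqslant2$,
\begin{equation}\label{tail}
\|\Delta_l(N)\|_2\leqslant\cc\delta_l^{-1}N^{-1/2}\log(N)^\nu.
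\end{equation}
This has two consequences. First, the supremum of $|P_mF_l-F_l|$ over $\min_qm_q\geqslant N$ is nonincreasing in $N$, and it is at most $\Delta_l(N)+|F_l-\Pi_NF_l|$. Hence $P_mF_l\to F_l$ almost everywhere as $m\to\infty$.

Second, set $H_l:=\sup\{|P_mF_l|:\max_qm_q>N_l\}$. If $m_q>N_l$, then $P_m$ acts on $\Pi_{N_l}F_l$ as the identity in the $q$-th variable. Applying Proposition \ref{classical} in the $d-1$ other variables, and using (\ref{tail}),
\[
\|H_l\|_2\leqslant\|\Delta_l(N_l)\|_2+\cc\log(N_l)^{\nu-1/2}\|F_l\|_2\leqslant\cc2^{-l/2}.
\]

\smallskip\noindent
\textbf{Step 3. The last term.} By Theorem \ref{maximal}, there are functions $H_l'\geqslant0$ with $\|H_l'\|_2\leqslant\cc2^{-l/2}$ and
\begin{equation}\label{last}
M_{N_l}(s-u_{l-1})\leqslant\cc2^{l\nu}\|s-u_{l-1}\|_\infty+H_l'.
\end{equation}
By (\ref{decomposition}),
\[
\sup_m|P_ms|\leqslant\cc+\sum_{l\geqslant0}(H_l+H_l'),
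\]
and the right-hand side belongs to $\mathbb L^2([0,1]^d)$. This is the first assertion.

For almost every $x$, the last series converges and $P_mF_l(x)\to F_l(x)$ for every $l$. At such a point, $\sum_{l<L}(P_mF_l-F_l)(x)\to0$ as $m\to\infty$, because its terms are dominated by the summable sequence $H_l(x)+\|F_l\|_\infty$. Moreover, $L\to\infty$, so that $H_L'(x)\to0$ and $\|s-u_{L-1}\|_\infty\to0$. By (\ref{decomposition}) and (\ref{last}),
\[
\limsup_{m\to\infty}|P_ms(x)-s(x)|
\leqslant\cc\limsup_{l\to\infty}2^{l\nu}\omega_s(\delta_{l-1})
\leqslant\cc\,\gamma(\omega_s),
\]
which is (\ref{limsup}). \qed

\begin{thebibliography}{99}
\bibitem{BN} M. Bakhbukh and E.M. Nikishin. The convergence of the double Fourier series of continuous functions. \textit{Siberian Math. J.} 14, 832--839, 1973.
\bibitem{BAKHVALOV} A.N. Bakhvalov. Divergence everywhere of the Fourier series of continuous functions of several variables. \textit{Sb. Math.} 188(8), 1153--1170, 1997.
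\bibitem{BBG} I.L. Bloshanskii, S.K. Bloshanskaya and D.A. Grafov. Sufficient conditions for convergence of multiple Fourier series with $J_k$-lacunary sequence of rectangular partial sums in terms of Weyl multipliers. arXiv:1704.04673, 2017.
\bibitem{BSTY} J.-D. Boissonnat, M. Sharir, B. Tagansky and M. Yvinec. Voronoi diagrams in higher dimensions under certain polyhedral distance functions. \textit{Discrete Comput. Geom.} 19, 485--519, 1998.
\bibitem{CARLESON} L. Carleson. On convergence and growth of partial sums of Fourier series. \textit{Acta Math.} 116, 135--157, 1966.
\bibitem{FEFFERMAN} C. Fefferman. On the divergence of multiple Fourier series. \textit{Bull. Amer. Math. Soc.} 77, 191--195, 1971.
\bibitem{G1} U. Goginava. A critical-scale extension of Zhizhiashvili's theorem for rectangular Fourier series. arXiv:2606.21637, 2026.
\bibitem{G2} U. Goginava. A BMO extension of Oskolkov's criterion for rectangular trigonometric Fourier sums. arXiv:2611.17436, 2026.
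\bibitem{HM} H. Halconruy and N. Marie. Kernel selection in nonparametric regression. arXiv:2006.07673, 2020.
\bibitem{HAMMERSLEY} J.M. Hammersley. A few seedlings of research. \textit{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 1, 345--394, 1972.
\bibitem{HUNT} R.A. Hunt. On the convergence of Fourier series. In \textit{Orthogonal Expansions and their Continuous Analogues}, Southern Illinois Univ. Press, 235--255, 1968.
\bibitem{KACZMARZ} S. Kaczmarz. Zur Theorie der Fourierschen Doppelreihen. \textit{Studia Math.} 2, 91--96, 1930.
\bibitem{LMR} C. Lacour, P. Massart and V. Rivoirard. Estimator selection: a new method with applications to kernel density estimation. \textit{Sankhya A} 79, 298--335, 2017.
\bibitem{LMRB} M. Lerasle, N. Magalh\~aes and P. Reynaud-Bouret. Optimal kernel selection for density estimation. In \textit{High Dimensional Probability VII}, Birkh\"auser, 425--460, 2016.
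\bibitem{LW} L.H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. \textit{Bull. Amer. Math. Soc.} 55, 961--962, 1949.
\bibitem{OSKOLKOV} K.I. Oskolkov. An estimate of the rate of approximation of a continuous function and its conjugate by Fourier sums on a set of total measure. \textit{Math. USSR-Izv.} 8, 1372--1386, 1974.
\bibitem{ZYGMUND} A. Zygmund. \textit{Trigonometric Series}. Second edition, Cambridge University Press, 1959.
\end{thebibliography}
\end{document}
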